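# Vanishing Viscosity and Fictitious Linepack in a Generalized Nash Equilibrium Model of Gas Transport

Claude

*Autonomous unpublished manuscript*

**Abstract** Grimm, Hintermüller, Huber, Schewe, Schmidt, and Zöttl model Cournot competition on a gas pipeline by a game whose shared constraint is a viscous regularization of the flow equations. We determine which market this game describes as the viscosity vanishes. We allow finite networks with well-prepared initial states and separate viscosities $\mu$ and $\varepsilon$ for mass and momentum. For linearized friction and quadratically regularized controls, and under a Slater condition, the variational equilibria converge whenever $\mu/\varepsilon$ converges in $[0,\infty]$. For nonlinear friction, equilibria that minimize the game's potential converge along subsequences under a constraint qualification. Unless $\mu/\varepsilon\to0$, and in particular for the original choice $\mu=\varepsilon$, the limit game has a reservoir of infinite volume at every entry and exit. In a two-period market with a long horizon, firms then store more gas than the pipes can hold. A Neumann condition for the pressure removes the defect.

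## 1 Introduction

Gas bought at one time can be kept in a pipeline and sold later. The extent of this linepacking is limited by the volume of the pipe and by its pressure bounds. To capture it, Grimm et al. [9] formulate a generalized Nash equilibrium problem (GNEP) in which the firms share the flow equations and pointwise bounds on the state. They add a small viscosity to both flow equations and prescribe pressure and mass flow at both ends of the pipe. The inviscid equations accept only two of these four boundary conditions. This raises the question of what the firms do with the other two, and of whether their use disappears with the viscosity.

We show that it does not. A boundary layer lets gas diffuse through the ends of the pipe at a rate of order one. The firms control this rate, and no constraint limits the accumulated amount. Theorem 1 identifies the limit game for every limiting ratio of the two viscosities and, under a constraint qualification, proves convergence of the equilibria that minimize the potential. Theorem 2 shows that the fictitious storage is used in equilibrium and can change prices by a fixed amount. The regularization is consistent with the inviscid network for all horizons exactly when mass diffusion is negligible against momentum diffusion (Corollary 2). Proposition 3 gives a remedy that works for all ratios.

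Two lines of research are close to ours. The first concerns existence of equilibria. For fixed viscosity this is proved in [9], and in [5] for tree networks coupled to an electricity market. Games governed by linear hyperbolic equations are treated in [3]. The passage between the two kinds of models is left to future work in [5, Remark 2.1]. For a scalar transport equation on a network, without controls or state constraints, the limit is analyzed in [6].

The second line concerns boundary layers. It is classical that an inviscid limit satisfies boundary conditions that depend on the viscosity matrix [1, 2, 7, 8]. Mishra and Spinolo [12] show that a Laplacian viscosity can select an unphysical solution, and Neumann conditions are a known way to weaken layers [11]. For a fixed ratio of viscosities, our boundary condition (7) is the one this theory predicts. Convergence of equilibria requires more: the pointwise bounds must be verified inside the layers, and the boundary data converge only weakly a priori. We deal with both issues, on networks and also for degenerate ratios, without an asymptotic expansion. The tool is a pair of scalar equations driven by the total fluxes, in the spirit of Hoff's effective viscous flux [10]. We also use the potential of linear Cournot games [13] and the usual scheme of Γ-convergence [4].

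Section 2 states the model and Sect. 3 treats the limit of the PDE system. Convergence of equilibria is proved in Sect. 4. Section 5 studies the market outcomes, and Sect. 6 concludes.

**Notations** Function spaces on a network are taken pipe by pipe. Near a node, $s$ denotes the distance from it. We fix a smooth function $\chi$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Constants $C$ never depend on the viscosities.

## 2 A GNEP Model with Two Viscosities

Consider a finite connected directed graph without loops; cycles are allowed. An edge $e$ is a pipe $(0,L_e)$ with cross section $A=A_e$, and $\Omega$ is the disjoint union of the pipes. We put $\ell:=\frac12\min_eL_e$ and $Z:=c_s/A$, where $c_s$ is the speed of sound. Let $n_e(\nu)=1$ if $e$ ends at the node $\nu$ and $n_e(\nu)=-1$ if it starts there. Nodes of degree one are *terminals*, namely entries ($n=-1$) and exits ($n=1$). There is at least one entry. The other nodes are *junctions*.

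The state $y=(p,q)$ of pressure and mass flow solves
$$p_t-\mu p_{xx}+\frac{c_s^2}{A}q_x=0,\qquad q_t-\varepsilon q_{xx}+Ap_x=F(x,t,y).\tag{1}$$
At each junction we require
$$p_e\text{ is independent of }e,\qquad \sum_en_eq_e=0,\tag{2a}$$
$$(q_e)_x/A_e\text{ is independent of }e,\qquad \sum_en_eA_e(p_e)_x=0.\tag{2b}$$
For equal cross sections these are the coupling conditions of [5]. At each terminal we impose
$$y(\nu,t)=b^\nu(t)=(p^\nu(t),q^\nu(t)).\tag{3}$$
The state constraint is $y\in K$, where $K$ is the set of continuous functions on $\bar\Omega\times[0,T]$ with values in $B:=[\underline p,\bar p]\times[\underline q,\bar q]$.

We consider a sequence $(\mu_k,\varepsilon_k)\to0$ in $(0,1]^2$ such that
$$\theta_k:=\frac{\sqrt{\mu_k}}{\sqrt{\mu_k}+\sqrt{\varepsilon_k}}\to\theta\in[0,1].$$
The model of [9] is a single pipe with $\mu=\varepsilon$, so that $\theta=\frac12$.

**Assumption.**

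(i) $F$ is continuous and bounded on $\bar\Omega\times[0,T]\times\mathbb R^2$, and Lipschitz in $(t,y)$ with a constant $L_F$ independent of $x$.

(ii) The initial state $y_0=(p_0,q_0)\in H^2(\Omega)^2$ satisfies (2a) and has values in $\operatorname{int}B$.

(iii) The $k$th viscous system starts from a well-prepared state $y_0^k\in H^2(\Omega)^2$. This means that $y_0^k$ satisfies (2a)–(2b) and equals $y_0$ at the terminals, that $y_0^k\to y_0$ in $H^1$, and that $(\mu_k+\varepsilon_k)\|y_0^k\|_{H^2}$ is bounded.

Feasibility depends only on the values of $F$ for $y\in B$, so $F$ may be truncated outside $B$. Thus (i) covers the linearized friction of [9] with a reference state that is Lipschitz in time. If $\underline p>0$, it also covers the nonlinear friction term, which is proportional to $q|q|/p$. We speak of the *affine case* if $F(x,t,\cdot)$ is affine on $B$.

For a single pipe, (iii) holds with $y_0^k=y_0$. In general, it suffices to subtract $\partial_sy_0(\nu)\,s\chi(s/h)$ on each pipe at each junction $\nu$, with $h=\ell(\mu_k+\varepsilon_k)/2$.

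Each of $M$ firms chooses $u_i=(p_i^\nu,q_i^\nu)_\nu$ with components in $H^1(0,T)$. The boundary data $b=\mathcal Lu$ are $p^\nu=\frac1M\sum_ip_i^\nu$ and $q^\nu=\sum_iq_i^\nu$. The set $U^{\rm ad}$ is defined by the private constraints
$$p_i^\nu(0)=p_0(\nu),\quad Mq_i^\nu(0)=q_0(\nu),\quad0\le q_i^\nu\le\bar q_i^\nu,\quad\int_0^T\sum_\nu n(\nu)q_i^\nu\,dt\le0,\tag{4}$$
where $\bar q_i^\nu>0$ and $0\le q_0(\nu)\le M\bar q_i^\nu$. The last constraint says that no firm sells more than it buys. Firm $i$ minimizes
$$f_i(u)=\sum_{\text{exits}}\int_0^T(\alpha^\nu q^\nu-\beta^\nu)q_i^\nu\,dt+g_i(u_i),\qquad g_i(u_i)=\sum_{\text{entries}}\int_0^Tc_i^\nu q_i^\nu\,dt+\mathcal R(u_i).$$
Here $\alpha^\nu,\beta^\nu,c_i^\nu\in L^\infty(0,T)$ and $\alpha^\nu\ge0$. As in [9, Remark 18.1], we take
$$\mathcal R(u_i)=\sum_\nu\Big(\eta_p\|\partial_tp_i^\nu\|_{L^2}^2+\eta_q\|\partial_tq_i^\nu\|_{L^2}^2\Big),\qquad\eta_p,\eta_q>0.$$
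With $S^k$ the solution operator of (1)–(3), the shared feasible set is
$$\mathcal C^k:=\{u\in U^{\rm ad}\mid S^k(\mathcal Lu)\in K\}.$$

The functional
$$\Phi(u):=\sum_{\text{exits}}\int_0^T\Big[\frac{\alpha^\nu}2\Big((q^\nu)^2+\sum_i(q_i^\nu)^2\Big)-\beta^\nu q^\nu\Big]dt+\sum_ig_i(u_i)\tag{5}$$
is a potential, since $\Phi-f_i$ does not depend on $u_i$. Hence every minimizer of $\Phi$ over the shared feasible set is a generalized Nash equilibrium. We call it a *potential equilibrium*. In such an equilibrium all firms choose the same pressures, because averaging unequal pressures preserves $\mathcal Lu$ and lowers $\Phi$.

In the affine case the feasible set is convex and $\Phi$ is strictly convex on it. The optimality condition for $\Phi$ is then the variational inequality of the game. The potential equilibrium is therefore unique and coincides with the variational equilibrium of [9].

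The following example shows the phenomenon before any limit is taken.

**Example 1** Take one pipe, $F=0$, $\mu=\varepsilon$, a constant initial state, and $p^\nu\equiv p_0$. The functions $w_\pm=Zq\pm(p-p_0)$ solve $w_t\pm c_sw_x=\varepsilon w_{xx}$. If the boundary flows lie in $[\underline q,\bar q]$, the maximum principle gives $Z\underline q\le w_\pm\le Z\bar q$. Hence
$$\underline q\le q\le\bar q,\qquad|p-p_0|\le Z(\bar q-\underline q)/2.$$
If the pressure bounds leave this margin, all pairs of inflow and outflow within the flow bounds satisfy the shared constraint, for every $\varepsilon$ and every $T$. For the diameter, gas, and flow bounds of [9, Sect. 18.5], the margin is about 1.5 bar.

## 3 The Inviscid Limit of the Gas Flow PDE System

The limit system will be
$$p_t+\frac{c_s^2}Aq_x=0,\qquad q_t+Ap_x=F(x,t,y),\qquad y(\cdot,0)=y_0,\tag{6}$$
with (2a) at the junctions and
$$\theta\,\big(p(\nu,t)-p^\nu(t)\big)=(1-\theta)\,nZ\,\big(q(\nu,t)-q^\nu(t)\big)\tag{7}$$
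at the terminals. Let $U_0$ be the set of boundary data $b$ with components in $H^1(0,T)$ and $b^\nu(0)=y_0(\nu)$.

**Lemma 1** *For $b\in U_0$, Problem (6), (2a), (7) has a unique continuous solution $S_\theta(b)$ in the sense of characteristics. It satisfies $\|S_\theta(b)-S_\theta(\tilde b)\|_\infty\le C\|b-\tilde b\|_\infty$ and*
$$\int_\Omega\frac A{c_s^2}\big(p(x,t_1)-p(x,t_2)\big)dx=\int_{t_1}^{t_2}\sum_{\text{terminals}}n(\nu)\,q(\nu,t)\,dt.\tag{8}$$

*Proof.* The invariants $Zq\pm p$ travel with speeds $\pm c_s$ and have the source $ZF$. At a node, $O_e=p_e+n_eZ_eq_e$ arrives and $I_e=p_e-n_eZ_eq_e$ leaves. Conditions (2a) and (7) are equivalent, respectively, to
$$I_e=2\,\frac{\sum_{e'}A_{e'}O_{e'}}{\sum_{e'}A_{e'}}-O_e,\qquad I=(1-2\theta)O+2\theta p^\nu-2(1-\theta)nZq^\nu.$$
On a time interval of length $\tau\le\ell/c_s$, a backward characteristic meets a node at most once. Integration along characteristics gives a fixed-point equation in the continuous functions, since the data are compatible. Its Lipschitz constant is at most $C\tau$. Taking $\tau$ small and iterating proves existence, uniqueness, and the estimate. Integrating the first equation of (6) and using (2a) gives (8). □

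For the viscous system, equip $\mathcal H:=L^2(\Omega)^2$ with the norm $\|y\|^2=\int_\Omega(Ac_s^{-2}p^2+A^{-1}q^2)\,dx$ and the associated inner product. Let $\mathcal V$ consist of the functions in $H^1(\Omega)^2$ that satisfy (2a) and vanish at the terminals. Set
$$Y:=L^2(0,T;H^2(\Omega)^2)\cap H^1(0,T;\mathcal H).$$
Elements of $Y$ are continuous. We write (1) as $y_t-\mathcal Dy_{xx}+\mathcal Ay_x=(0,F)$ with $\mathcal D=\operatorname{diag}(\mu,\varepsilon)$, and put $a(y,w):=(\mathcal Dy_x,w_x)$. If $y\in H^2(\Omega)^2$ satisfies (2b) and $w\in\mathcal V$, then
$$-(\mathcal Dy_{xx},w)=a(y,w),\qquad(\mathcal Aw_x,w)=\int_\Omega(w_pw_q)_x\,dx=0.\tag{9}$$
For $0<h\le\ell$, let $\mathcal E_hb$ equal $b^\nu(t)\chi(s/h)$ near each terminal $\nu$ and zero elsewhere.

For $b\in U_0$, Problem (1)–(3) with initial state $y_0^k$ has a unique solution $S^k(b)\in Y$. Indeed, the form $a$ on $\mathcal V$ defines a nonnegative self-adjoint operator, whose domain consists of the $H^2$ functions in $\mathcal V$ satisfying (2b). After subtracting $\mathcal E_\ell b$, the remaining terms are Lipschitz from $\mathcal V$ to $\mathcal H$. Maximal $L^2$-regularity and a contraction argument apply.

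The next estimate allows us to handle weakly convergent controls.

**Lemma 2** *Let $v\in Y$ satisfy (2a)–(2b), have terminal values $b$ in $H^1(0,T)$, and solve $v_t-\mathcal Dv_{xx}+\mathcal Av_x=(0,g)$ with $|g|\le L_F|v|+g_0$ for a constant $g_0$. Then*
$$\sup_t\|v(t)\|^2\le C\big(\|v(0)\|^2+g_0^2+\|b\|_{L^2}\|b\|_{H^1}\big).$$
*The same constant works for all horizons in $[T/2,T]$. In particular, for $b,\tilde b\in U_0$,*
$$\|S^k(b)-S^k(\tilde b)\|^2_{C([0,T];\mathcal H)}\le C\|b-\tilde b\|_{L^2}\|b-\tilde b\|_{H^1}.\tag{10}$$

*Proof.* Put $E=\mathcal E_hb$ and test the equation with $w=v-E\in\mathcal V$. We use (9), the inequality $|a(E,w)|\le a(w,w)+\frac14a(E,E)$, and $\mu,\varepsilon\le1$. This gives
$$\tfrac d{dt}\|w\|^2\le C\big(\|w\|^2+\|E\|^2+\|E_t\|^2+\|E_x\|^2+g_0^2\big).$$
Moreover,
$$\sup_t\|E(t)\|^2+\|E\|^2_{H^1(\Omega\times(0,T))}\le C\big(h\|b\|_{H^1}^2+h^{-1}\|b\|_{L^2}^2\big).$$
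Choose $h=\ell\|b\|_{L^2}/\|b\|_{H^1}$, or any $h$ if $b=0$, and apply Gronwall's lemma. □

**Lemma 3** *Let $b\in U_0$ have components in $H^2(0,T)$, and let $y=S^k(b)$. Then, with $C$ depending on $b$,*
$$\|y\|_{W^{1,\infty}(0,T;\mathcal H)}+\int_0^Ta(y,y)\,dt\le C.$$

*Proof.* The function $w=y-y_0^k-\mathcal E_\ell(b-b(0))$ takes values in $\mathcal V$, satisfies (2b), and vanishes at $t=0$. By the Assumption, $w_t-\mathcal Dw_{xx}+\mathcal Aw_x$ is bounded in $L^\infty(0,T;\mathcal H)$. So (9) yields
$$\tfrac12\tfrac d{dt}\|w\|^2+a(w,w)\le C\|w\|.$$
This bounds $\sup_t\|y(t)\|$ and $\int_0^Ta(y,y)\,dt$, and it gives $\|y(\tau)-y(0)\|\le C\tau$.

Now apply Lemma 2 on $(0,T-\tau)$ to $v=y(\cdot+\tau)-y$, with $g_0=L_F\tau$. The terminal values of $v$ have $H^1$ norm at most $\tau\|b\|_{H^2}$. Hence $\sup_t\|v(t)\|\le C\tau$. □

We can now pass to the limit in the equations and in the state constraint.

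**Proposition 1**

(i) *If $b^k\in U_0$ and $b^k\rightharpoonup b$ in $H^1$, then $S^k(b^k)\to S_\theta(b)$ in $C([0,T];\mathcal H)$.*

(ii) *Let $b\in U_0$ have components in $H^2(0,T)$. Suppose that each $b^\nu$ has values in $B$ and that $S_\theta(b)$ has values in $\operatorname{int}B$. Then $S^k(b)\in K$ for all large $k$.*

*Proof.* In the first three steps, $b\in U_0$ is fixed and of class $H^2$. We write $y^k=S^k(b)=(p,q)$ and often omit the index $k$.

*Step 1: Compactness of the fluxes.* Define $\Psi^k=(\Pi,J)$ by
$$\Pi:=p-\frac\varepsilon Aq_x,\qquad J:=q-\frac{\mu A}{c_s^2}p_x.$$
System (1) becomes
$$p_t+\frac{c_s^2}AJ_x=0,\qquad q_t+A\Pi_x=F(x,t,y^k),\tag{11}$$
and (2a)–(2b) show that $\Psi^k$ satisfies (2a).

By Lemma 3 and (11), $\Psi_x^k$ is bounded in $L^\infty(0,T;L^2)$. By Lemma 3 and its definition, $\Psi^k$ is bounded in $W^{1,\infty}(0,T;H^{-1})$. Since $\|v\|_{H^1}\le C(\|v_x\|_{L^2}+\|v\|_{H^{-1}})$ on each pipe, $\Psi^k$ is bounded in $L^\infty(0,T;H^1)$. By Lemma 4 in Appendix A, a subsequence converges uniformly on $\bar\Omega\times[0,T]$ to some $y^*=(p^*,q^*)$.

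The dissipation bound of Lemma 3 gives $\|\Psi^k-y^k\|_{L^2(0,T;\mathcal H)}\le C\sqrt{\mu+\varepsilon}$. As the $y^k$ are uniformly Lipschitz in time with values in $\mathcal H$, they converge to $y^*$ in $C([0,T];\mathcal H)$. We can thus pass to the limit in (11). The function $y^*$ is continuous, lies in $H^1(\Omega\times(0,T))^2$, and satisfies (6) and (2a). The integrated equations hold along almost every characteristic and, by continuity, along all of them.

*Step 2: The terminal condition.* Put $\delta:=\sqrt{\mu\varepsilon}/c_s$. Near a terminal, let
$$z:=\theta_kp-(1-\theta_k)nZq,\qquad G:=\theta_k\Pi-(1-\theta_k)nZJ.$$
We have $\theta_k\varepsilon=(1-\theta_k)c_s\delta$, $(1-\theta_k)\mu=\theta_kc_s\delta$, and $\partial_s=-n\partial_x$. These relations give the exact identity $G=z-\delta z_s$. Multiplying by $\chi(s/\ell)\delta^{-1}e^{-s/\delta}$ and integrating, we obtain
$$z(0,t)=\int_0^\ell\chi(s/\ell)\frac{e^{-s/\delta}}\delta\,G\,ds-\frac1\ell\int_{\ell/2}^\ell\chi'(s/\ell)e^{-s/\delta}z\,ds.$$
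The last term tends to zero by Lemma 3. By Step 1, the first term on the right tends to $\theta p^*(\nu,t)-(1-\theta)nZq^*(\nu,t)$. By (3), the left side tends to $\theta p^\nu-(1-\theta)nZq^\nu$. This proves (7). Hence $y^*=S_\theta(b)$, and by uniqueness the convergences of Step 1 hold for the whole sequence.

*Step 3: The pointwise bounds.* Multiply the first equation of (1) by $\varepsilon/c_s^2$ and the second by $\mu/c_s^2$. The result is
$$\frac\varepsilon{c_s^2}p_t+p-\delta^2p_{xx}=\Pi,\qquad\frac\mu{c_s^2}q_t+q-\delta^2q_{xx}=J+\frac\mu{c_s^2}F.\tag{12}$$
The right-hand sides converge uniformly to $p^*$ and $q^*$. The coefficients on the left are the same on all pipes.

We claim that $y^k\to y^*$ at each junction, uniformly in $t$. Since $\Psi^k-y^k$ is bounded in $L^\infty(0,T;\mathcal H)$, we have $\mu\|p_x\|_{L^2}+\varepsilon\|q_x\|_{L^2}\le C$, and so $\|y^k\|_\infty\le C\delta^{-2}$. Parametrize the pipes at the junction by $s\in[0,\ell]$. By (2b), the functions
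$$\sum_eA_ep_e\qquad\text{and}\qquad\frac{n_eq_e}{A_e}-\frac{n_{e'}q_{e'}}{A_{e'}}$$
have vanishing $s$-derivative at $s=0$. By (12), Lemma 5 in Appendix A applies to each of them. Their values at $s=0$ therefore converge uniformly to the corresponding values for $y^*$. Together with (2a), these values determine every $p_e(\nu,t)$ and $q_e(\nu,t)$ linearly. This proves the claim.

Under the hypotheses of (ii), and for large $k$, the right-hand side of (12), the initial state, and the values at both ends of every pipe lie in $B$. The maximum principle for each equation in (12), on each pipe, gives $y^k\in K$.

*Step 4: Weakly convergent data.* Let $b^k\rightharpoonup b$, and let $\tilde b\in U_0$ be of class $H^2$. Since $b^k\to b$ in $L^2$, estimate (10) gives $S^k(b^k)-S^k(b)\to0$. By (10), Steps 1–2, and Lemma 1,
$$\limsup_k\|S^k(b)-S_\theta(b)\|_{C([0,T];\mathcal H)}\le C\|b-\tilde b\|_{H^1}.$$
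Such $\tilde b$ are dense in $U_0$, which proves (i). □

## 4 Analysis of the Limit GNEP

The *limit game* has the objectives $f_i$ and the shared feasible set
$$\mathcal C_\theta:=\{u\in U^{\rm ad}\mid(\mathcal Lu)^\nu(t)\in B\text{ for all }\nu,t,\ \ S_\theta(\mathcal Lu)\in K\}.$$
For $\theta=0$, condition (7) says that the traded flows are the flows in the pipes. The chosen pressures do not affect the state and are constant in a potential equilibrium. We call this the *physical game*.

For $0<\theta<1$, condition (7) reads
$$n\,\big(q(\nu,t)-q^\nu(t)\big)=\frac\theta{1-\theta}\,\frac A{c_s}\,\big(p(\nu,t)-p^\nu(t)\big).$$
The left side is the rate at which gas is bought without entering the pipe, or leaves the pipe without being sold. So each terminal is joined by a linear valve to a reservoir of infinite volume, whose pressure the firms choose. For $\theta=1$, the traded flows do not enter the state equation at all.

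Let $\mathcal C_\theta^\circ$ be the set of $u\in U^{\rm ad}$ for which all $(\mathcal Lu)^\nu$ and $S_\theta(\mathcal Lu)$ have values in $\operatorname{int}B$. We use the constraint qualification
$$\mathcal C_\theta^\circ\ne\emptyset\qquad\text{and}\qquad\inf_{\mathcal C_\theta^\circ}\Phi=\inf_{\mathcal C_\theta}\Phi.\tag{CQ}$$

**Proposition 2** *In the affine case, (CQ) follows from Slater's condition $\mathcal C_\theta^\circ\neq\emptyset$. For general $F$, if $\mathcal C_\theta\ne\emptyset$, then (CQ) holds with $B$ replaced by $B+[-r,r]^2$ for all but countably many $r>0$.*

*Proof.* In the affine case, $S_\theta\circ\mathcal L$ is affine on $\mathcal C_\theta$. Convex combinations with a Slater point show that $\mathcal C_\theta^\circ$ is dense in $\mathcal C_\theta$.

In general, let $m(r)$ be the infimum of $\Phi$ over the enlarged feasible set $\mathcal C_\theta(r)$. It is finite and nonincreasing in $r$. For $0\le r'<r$ we have $\mathcal C_\theta(r')\subset\mathcal C_\theta^\circ(r)\subset\mathcal C_\theta(r)$. So (CQ) holds at every continuity point $r>0$ of $m$. □

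**Theorem 1** *Let the Assumption and (CQ) hold, and let $\theta_k\to\theta\in[0,1]$. Then the viscous game has a potential equilibrium $u^k$ for all large $k$. Every sequence of such equilibria has a subsequence that converges strongly in $H^1$ to a potential equilibrium of the limit game. Along it, the states converge in $C([0,T];\mathcal H)$, and prices and profits converge.*

*In the affine case, Slater's condition suffices, and the whole sequence of variational equilibria converges to the unique variational equilibrium of the limit game.*

*Proof.* *Step 1: Existence and weak limits.* This step does not use (CQ). On $U^{\rm ad}$ the flows are bounded and the initial values are fixed. Hence $\Phi$ is coercive and weakly lower semicontinuous there. By (10), $\mathcal C^k$ is weakly sequentially closed. A potential equilibrium thus exists whenever $\mathcal C^k\ne\emptyset$.

Suppose that $u^k\in\mathcal C^k$ and $u^k\rightharpoonup u$. The data $\mathcal Lu^k$ are traces of states in $K$, so they and their uniform limit have values in $B$. Proposition 1(i) gives $S_\theta(\mathcal Lu)\in K$. Therefore $u\in\mathcal C_\theta$.

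*Step 2: Recovery.* We first show that profiles of class $H^2$ are dense in $U^{\rm ad}$. Extend $u$ by $u(0)$ to negative times and form $h^{-1}\int_{t-h}^tu(t')\,dt'$. These averages are of class $H^2$ and converge to $u$ in $H^1$ as $h\to0$. They satisfy (4), except that the integral constraints may be violated by $o(1)$. There is a smooth profile in $U^{\rm ad}$ for which these constraints are strict: every firm quickly closes its exits and opens its entries fully. A convex combination with this profile, with weight $o(1)$, restores (4).

By Lemma 1, $\mathcal C_\theta^\circ$ is relatively open in $U^{\rm ad}$. Its elements of class $H^2$ are therefore dense in it. By Proposition 1(ii), each of them belongs to $\mathcal C^k$ for large $k$. Thus $u^k$ exists for large $k$, and (CQ) gives
$$\limsup_k\Phi(u^k)\le\inf_{\mathcal C_\theta}\Phi.\tag{13}$$

*Step 3: Convergence.* By (13), the $u^k$ are bounded. By Step 1, a subsequence converges weakly to some $u\in\mathcal C_\theta$. Lower semicontinuity and (13) show that $u$ minimizes $\Phi$ over $\mathcal C_\theta$ and that $\Phi(u^k)\to\Phi(u)$.

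The functional $\Phi-\sum_i\mathcal R(u_i)$ is weakly sequentially continuous. Hence $\sum_i\mathcal R(u_i^k)\to\sum_i\mathcal R(u_i)$, and the convergence is strong. This gives convergence of prices and profits, and Proposition 1(i) gives that of the states. In the affine case the limit is unique, and Proposition 2 applies. □

The physical game can also be reached without changing the ratio of the viscosities.

**Proposition 3** *At every terminal, replace $p(\nu,t)=p^\nu(t)$ in (3) by $p_x(\nu,t)=0$. Let the states $y_0^k$ satisfy this condition too, and fix the unused pressure controls at their initial values. Then, for every sequence $(\mu_k,\varepsilon_k)\to0$, Proposition 1 and Theorem 1 hold with $S_0$ and $\mathcal C_0$ in place of $S_\theta$ and $\mathcal C_\theta$, and with (CQ) for the physical game.*

*Proof.* In the definition of $\mathcal V$, require only the flow to vanish at the terminals, and let $\mathcal E_h$ extend only the flow data. Then (9) remains true, and so do Lemmas 2 and 3 and Step 1 of Proposition 1. Step 2 is replaced by the identity $J(\nu,t)=q^\nu(t)$, which yields (7) with $\theta=0$. In Step 3, Lemma 5 now also applies to $p$ at each terminal and gives $p(\nu,\cdot)\to p^*(\nu,\cdot)$ uniformly. The remaining arguments are unchanged. □

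## 5 The Influence of Fictitious Linepack on Market Outcomes

In this section $F$ does not depend on $t$, and $y_0$ is a stationary solution of (6). Define the rate
$$r_\theta:=\frac\theta{1-\theta}\,\min_{\text{terminals }\nu}\ \frac{A}{c_s}\min\{\bar p-p_0(\nu),\,p_0(\nu)-\underline p\},\qquad r_1:=\infty.$$

**Corollary 1** *Let $\theta>0$. Let the flows $q^\nu\in H^2(0,T)$ start at $q_0(\nu)$, stay in $[\underline q,\bar q]$, and satisfy $|q^\nu-q_0(\nu)|\le r_\theta$. Set*
$$p^\nu:=p_0(\nu)+\frac{1-\theta}\theta\,nZ\,\big(q^\nu-q_0(\nu)\big).\tag{14}$$
*Then $S_\theta(b)\equiv y_0$, and $S^k(b)\in K$ for all large $k$.*

*Proof.* The state $y_0$ satisfies (7), and $p^\nu\in[\underline p,\bar p]$ by the definition of $r_\theta$. Apply Proposition 1(ii). □

The firms can thus trade all these flows while the limiting gas flow does not change. For the pipe dimensions and gas of [9] and $\theta=\frac12$, a pressure margin of 1 bar gives $r_\theta\approx51$ kg/s, or about 366 t in two hours. Raising the pressure in the whole pipe by 1 bar stores about 6.6 t.

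To show that equilibria exploit this, we use a two-period market like that of [9, Sect. 18.5]. Let the network have one entry and one exit, and let $Q$ be the flow of $y_0$ through both. Suppose that $\underline q\ge0$ and $M\bar q_i^\nu\ge\bar q$. All firms have the cost $c(t)=c^-\ge0$ for $t<T/2$ and $c(t)=c^-+\Delta c$ afterwards, with $\Delta c>0$. Let $\alpha>0$ be constant and put
$$\hat\alpha:=\frac{M+1}M\alpha,\qquad\beta(t):=c(t)+\hat\alpha Q,\qquad d:=\frac{\Delta c}{\hat\alpha}.$$
The static Cournot output is $Q$ in both periods. It would be $Q+d$ in the second period if gas still cost $c^-$. The amount of gas carried into the second period and the capacity of the network are
$$\Lambda(u):=\int_{T/2}^T(q^{\rm out}-q^{\rm in})\,dt,\qquad\Lambda_{\max}:=\frac{\bar p-\underline p}{c_s^2}\sum_eA_eL_e.$$
By (8), $\Lambda(u)\le\Lambda_{\max}$ for all $u\in\mathcal C_0$. The following result does not require (CQ).

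**Theorem 2** *In this market, for each $T\ge4$, potential equilibria $u^k$ exist for all large $k$. There is a constant $C$, independent of $T$, such that they satisfy the following.*

(i) *If $\theta=0$, then*
$$\limsup_k\Lambda(u^k)\le\Lambda_{\max},\qquad\limsup_k\|q^{{\rm out},k}-Q\|^2_{L^2(0,T)}\le2d\,\Lambda_{\max}.$$

(ii) *If $\theta>0$ and $r:=\min\{r_\theta,\,\bar q-Q,\,Q-\underline q\}$, then $r>0$ and*
$$\liminf_k\Lambda(u^k)\ge rT/2-C.$$

(iii) *If $Q-\underline q+d\le\min\{r_\theta,\,\bar q-Q\}$, then*
$$\limsup_k\|q^{{\rm out},k}-Q-d\,\mathbf 1_{(T/2,T)}\|^2_{L^2(0,T)}\le C.$$

*Proof.* The constant profile has the potential $\Phi_0=-\hat\alpha Q^2T/2$. By Proposition 1(ii), it lies in $\mathcal C^k$ for large $k$. By Step 1 of Theorem 1, the equilibria exist, satisfy $\Phi(u^k)\le\Phi_0$, and are bounded, and their weak accumulation points lie in $\mathcal C_\theta$.

For $u\in U^{\rm ad}$ we have $\sum_i(q_i^{\rm out})^2\ge(q^{\rm out})^2/M$ and $\int_0^T(q^{\rm in}-q^{\rm out})\,dt\ge0$. Inserting these into (5) gives
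$$\Phi(u)-\Phi_0\ \ge\ \frac{\hat\alpha}2\|q^{\rm out}-Q\|_{L^2}^2-\Delta c\,\Lambda(u)+\sum_i\mathcal R(u_i).\tag{15}$$
Equality holds if all firms act alike and sell exactly what they buy.

(i) The first bound follows from the weak continuity of $\Lambda$ and from $\Lambda\le\Lambda_{\max}$ on $\mathcal C_0$. The second then follows from (15).

(ii) Choose a smooth $\psi_1$, supported in $(0,T/2)$, with $0\le\psi_1\le1$, $|\psi_1'|\le2$, and $\psi_1=1$ on $[1,T/2-1]$. Put $\psi_2:=\psi_1(\cdot-T/2)$. Let $v$ be the symmetric profile with
$$q^{\rm out}=Q,\qquad q^{\rm in}=Q+r(\psi_1-\psi_2)$$
and the pressures (14). By Corollary 1, $v\in\mathcal C^k$ for large $k$. Its regularization cost is bounded independently of $T$, and (15) holds with equality. Hence
$$-\Delta c\,\Lambda(u^k)\le\Phi(u^k)-\Phi_0\le\Phi(v)-\Phi_0\le-\Delta c\,rT/2+C.$$

(iii) The hypothesis implies $\theta>0$. Put $\kappa:=\hat\alpha d^2/2+\Delta c\,(Q-\underline q)$. Use the symmetric profile $v$ with
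$$q^{\rm out}=Q+d\psi_2,\qquad q^{\rm in}=Q+(Q-\underline q+d)\psi_1-(Q-\underline q)\psi_2$$
and the pressures (14). Again $v\in\mathcal C^k$ for large $k$. Equality in (15) and $\Delta c=\hat\alpha d$ give $\Phi(v)-\Phi_0\le-\kappa T/2+C$.

On the other hand, every $u\in\mathcal C^k$ has $q^{\rm in}\ge\underline q$, so that
$$\Lambda(u)\le\int_{T/2}^T(q^{\rm out}-Q)\,dt+(Q-\underline q)T/2.$$
Completing the square in (15) yields
$$\Phi(u)-\Phi_0\ge\frac{\hat\alpha}2\|q^{\rm out}-Q-d\,\mathbf 1_{(T/2,T)}\|_{L^2}^2-\kappa T/2.$$
The assertion follows from $\Phi(u^k)\le\Phi(v)$. □

Let first $k\to\infty$ and then $T\to\infty$. In case (i), the mean price in the second period tends to the static Cournot price. In case (iii), it tends to a value that is lower by $\alpha d=\frac M{M+1}\Delta c$. This gain of the consumers comes entirely from the regularization.

**Corollary 2** *In the market of Theorem 2, let $(\mu_k,\varepsilon_k)\to0$ be arbitrary. The following are equivalent.*

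(a) *For every $T\ge4$, all weak accumulation points of potential equilibria are feasible in the physical game.*

(b) *$\mu_k/\varepsilon_k\to0$.*

*Proof.* If (b) holds, then $\theta=0$, and Step 1 of Theorem 1 gives (a). Otherwise $\theta_k\to\theta>0$ along a subsequence. For large $T$, Theorem 2(ii) then yields an accumulation point with $\Lambda(u)>\Lambda_{\max}$. □

**Remark 1** These results concern the continuous model. The computations in [9, Appendix C] integrate along the characteristics of the inviscid system, with a mesh width equal to the layer width $\varepsilon/c_s$. They do not resolve the layer, and we do not claim that they contain fictitious linepack.

## 6 Conclusion

With Dirichlet data for pressure and flow, the limit of the viscous gas market game depends on the ratio of the two viscosities. Equal viscosities add storage of unlimited volume at every terminal, and this storage can determine equilibrium prices. Under the stated constraint qualification, the physical game is recovered by letting mass diffusion vanish faster than momentum diffusion, or by imposing a Neumann condition on the pressure.

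We have not derived convergence rates. Equilibria that do not minimize the potential, and initial states that are not prepared at the junctions, also remain to be studied.

## A Auxiliary Results

**Lemma 4 (Aubin–Lions; [14, Corollary 4])** *Let $X_0\subset X\subset X_1$ be continuously embedded Banach spaces, the first embedding being compact. A set that is bounded in $L^\infty(0,T;X_0)$ and in $W^{1,\infty}(0,T;X_1)$ is relatively compact in $C([0,T];X)$.*

We apply this with $X_0=H^1(\Omega)^2$, $X=C(\bar\Omega)^2$, and $X_1=H^{-1}(\Omega)^2$.

The maximum principle for $\tau z_t+z-\delta^2z_{ss}$, with Dirichlet or homogeneous Neumann conditions, holds in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$. It follows by testing with a positive part.

**Lemma 5** *Let $\tau_k,\delta_k\to0$ be positive, and let $z^k$ in this class solve*
$$\tau_kz_t^k+z^k-\delta_k^2z_{ss}^k=G^k\ \text{ in }(0,\ell)\times(0,T),\qquad z_s^k(0,t)=0.$$
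*Suppose that $G^k\to G$ uniformly with $G$ continuous on $[0,\ell]\times[0,T]$, that $z^k(\cdot,0)\to G(\cdot,0)$ uniformly, and that $\|z^k\|_\infty\le C\delta_k^{-2}$. Then $z^k(0,\cdot)\to G(0,\cdot)$ uniformly.*

*Proof.* Given $\omega>0$, choose $\rho\in(0,\ell]$ and $g\in C^1([0,T])$ with $|G(s,t)-g(t)|\le\omega$ for $s\le\rho$. For large $k$, the function $z^k-g$ solves the equation with right-hand side and initial values bounded by $2\omega$ on $[0,\rho]$. For a suitable $C'$ independent of $k$, the maximum principle on $(0,\rho)$ gives
$$|z^k(s,t)-g(t)|\le2\omega+C'\delta_k^{-2}\,\frac{\cosh(s/\delta_k)}{\cosh(\rho/\delta_k)}.$$
At $s=0$ the last term tends to zero. Hence $\limsup_k\|z^k(0,\cdot)-G(0,\cdot)\|_\infty\le3\omega$. □
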